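# WHEN IS AN ANOMALY DIRECTION CERTIFIABLE UNDER BACKGROUND DRIFT?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study an $n\times n$ analysis covariance $\Sigma=C+\beta vv^\top$ whose background $C$ changes between records. The background may move by any amount within a subspace $\mathcal L$ of symmetric matrices containing $I$. Call an orthonormal basis $A_1,\dots,A_k$ of $\mathcal L^\perp$ the *quiet modes*, and put $d=\|\sum_jA_j^2\|$. The background may also leave $\mathcal L$ by a small multiple of $\beta\sqrt{d/n}$, in a way that can depend on the anomaly.

Suppose that $d\gg\log^2n$. We prove that, outside a fraction $1/n$ of directions $v$, the only obstacle to recovery is an orthogonal matrix that nearly commutes with the quiet modes and is far from $\pm I$. These matrices determine the sine of the minimax angle within a factor of two, up to vanishing slack. When there are none, a semidefinite program certifies the direction. The subspace need not be random, generic or aligned with coordinates.

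For the same directions, exchangeable anomaly-free controls give finite-sample coverage without a model for the background law. When a constant fraction of the modes is quiet, $O(n^2/\alpha)$ controls replace knowledge of $\mathcal L$ at level $1-\alpha$.

## 1 INTRODUCTION

Subtracting a reference covariance isolates an anomaly only if the background has stayed put. Noise sources, sensor gains and couplings all change between records, often by more than the anomaly itself. The analyst must decide whether a direction can still be reported.

Anonymous (2027) certifies $\mathrm{top}(\Sigma-C)$, the leading eigenvector of the contrast, when an independent reference has the same background covariance. That paper also bounds false returns using exchangeable controls. It notes that this calibration gives no direction coverage, and it leaves drifting backgrounds open. We address both questions in high dimension. The size of the drift within $\mathcal L$ turns out to be irrelevant. What matters is the symmetry of the modes it leaves alone (Table 1).

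**Table 1: Certification under drift**, for $d\gg\log^2n$ and all but a fraction $1/n$ of directions.

| Situation | Direction | Call |
|---|---|---|
| Quiet modes have an approximate symmetry far from $\pm I$ | not stably identified | abstain |
| No such symmetry | recovered by a semidefinite program | certify |
| $\sum_jA_j^2=dI$, with a spectral gap | recovered by EOF1 of the filtered covariance | certify |

**Related work.** Recovering $vv^\top$ modulo $\mathcal L$ means solving the quadratic equations defined by the quiet modes. Efficient recovery is known for random modes (Gross, 2011; Candès et al., 2013). It is also known for entries indexed by an expander graph (Bandeira et al., 2013; Bhojanapalli & Jain, 2014). Johnston et al. (2023) and Dastidar et al. (2025) recover a rank-one matrix exactly from a *generic* subspace filling up to a fixed fraction of the matrix space. For arbitrary subspaces, Barak et al. (2017) find an approximately contained rank-one matrix in time $\exp(\tilde O(\sqrt n))$.

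The closest identification result is due to Fickus et al. (2014). They show that real rank-one measurements from a unit-norm tight frame determine almost every signal unless the frame splits into orthogonal parts. Sharp thresholds for spiked models assume structured noise, such as independent entries or rotational invariance (Mergny et al., 2024; Bao et al., 2026; Chen et al., 2026). Conformal anomaly detection controls false alarms (Vovk et al., 2005; Araz & Spannowsky, 2026).

**Research gap.** An analyst cannot choose the drift, so it cannot be assumed random or well designed. We know of no earlier criterion for stable recovery of most directions from an arbitrary family of quadratic measurements, and of no efficient method that succeeds whenever such a criterion holds.

**Our contributions.** **(1)** We prove that, for $d\gg\log^2n$, every ambiguity between typical directions is reproduced by an orthogonal matrix, and we deduce the minimax angle (§3). **(2)** We show that at the noise scale above, whenever stable recovery is possible, a semidefinite program achieves it (§4). **(3)** We obtain direction coverage from exchangeable controls, with known or learned drift (§5).

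## 2 PROBLEM FORMULATION: DRIFTING AND QUIET MODES

Matrices carry the Frobenius inner product, $\|\cdot\|$ is the operator or Euclidean norm, and $\overline{\rm tr}={\rm tr}/n$. Sets of directions are measured by the uniform probability on the sphere, and $n\ge2$.

**Definition 2.1** (Filter). A *filter of degree* $d\le n$ is a family of traceless symmetric matrices $A_1,\dots,A_k$ that are pairwise orthogonal, satisfy $\|A_j\|_F\le1$, and have $\Delta:=\sum_jA_j^2\preceq dI$. Put

$$\phi(R)=\sqrt{\tfrac n{2d}}\,\big(\langle A_j,R\rangle\big)_{j\le k},\qquad \phi_v=\phi(vv^\top),\qquad t=\overline{\rm tr}\,\Delta/d\le1 .$$

The quiet modes of any drift space $\mathcal L\ni I$ form a filter with $d=\|\Delta\|\le(n+1)/2$. In that case

$$\|\phi(C)\|^2=\tfrac n{2d}\,{\rm dist}_F(C,\mathcal L)^2,\qquad t=\tfrac{k}{nd}.$$

A typical direction has $\|\phi_v\|^2\approx t$.

**Definition 2.2** (Symmetry profile). The *defect* of a matrix $U$ and the *displacement* of an orthogonal matrix $S$ are

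$$\mathcal E(U)=\frac1{2nd}\sum_j\|A_jU-UA_j\|_F^2,\qquad \kappa(S)=1-(\overline{\rm tr}\,S)^2 .$$

The *symmetry profile* is $\omega(u)=\max\{\kappa(S): S\text{ orthogonal},\ \mathcal E(S)\le u\}$.

**Example.** Split an array into equal halves and let all cross-covariances between them drift. Then $S={\rm diag}(I,-I)$ commutes with every quiet mode, so $\omega(0)=1$. The anomalies $v$ and $Sv$ are typically almost orthogonal, yet they cannot be distinguished.

**Assumption 2.1** (Enough quiet modes). The tolerance $\varepsilon\in(0,1]$ satisfies $d\ge K\varepsilon^{-10}\log^2n$, where $K$ is a sufficiently large absolute constant.

For quiet modes this holds whenever $k\ge K\varepsilon^{-10}n\log^2n$. We write $\eta=c\varepsilon$, where $c\le1$ is a small absolute constant.

**Typical directions.** Some directions must be excluded, because an anomaly with $vv^\top\in\mathcal L$ is invisible. Under Assumption 2.1, App. A constructs a set $\mathcal G$ of directions of measure at least $1-1/n$. It depends only on the filter and on $\varepsilon$.

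## 3 NON-IDENTIFIABILITY COMES ONLY FROM SYMMETRY

**Proposition 3.1** (Symmetries create ambiguity). *Under Assumption 2.1, fix an orthogonal $S$. Outside a set of directions $v$ of measure $1/n$, the vector $w=Sv$ satisfies*

$$\Big|\tfrac12\|\phi_v-\phi_w\|^2-\mathcal E(S)\Big|\le\varepsilon,\qquad \big|\sin^2\angle(v,w)-\kappa(S)\big|\le\varepsilon. \tag{1}$$

The main theorem is the converse. A competing explanation $w$ may depend on $v$ in any nonlinear way, but it gains nothing by doing so.

**Theorem 3.1** (Every ambiguity is a symmetry). *Under Assumption 2.1, for every pair $v,w\in\mathcal G$ there is an orthogonal matrix $S$ satisfying (1).*

**The minimax angle.** Take the quiet modes of $\mathcal L$ and a known $\beta>0$. Let $\mathcal R(u)$ be the infimum, over sets $\mathcal G_0$ of measure at least $3/4$ and over all estimators $\hat v$, of

$$\sup\Big\{\sin^2\angle\big(\hat v(C+\beta vv^\top),v\big):\ v\in\mathcal G_0,\ C\succ0,\ {\rm dist}_F(C,\mathcal L)^2\le u\beta^2d/n\Big\}.$$

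The squared noise-to-signal ratio on the quiet modes is about $u/(2t)$.

**Corollary 3.1** (Minimax angle). *Under Assumption 2.1, for every $u\ge\varepsilon$,*

$$\tfrac14\,\omega(u-\varepsilon)-\varepsilon\ \le\ \mathcal R(u)\ \le\ \omega(u+\varepsilon)+\varepsilon .$$

*The upper bound holds with $\mathcal G_0=\mathcal G$.*

*Remark 3.1* (Scope). The lower bound lets the background depend on the anomaly. The corollary resolves noise levels only down to $u\approx\varepsilon$, so it is informative when $t\gg\varepsilon$. If $k\ge an^2$, then $t\ge a$ automatically.

## 4 ABSENCE OF SYMMETRY ALLOWS CERTIFICATION

**A computable gap.** Identify $n\times n$ matrices with $\mathbb R^n\otimes\mathbb R^n$ by $wv^\top\leftrightarrow w\otimes v$. Let

$$\Phi=d^{-1}\sum_jA_j\otimes A_j,\qquad\text{that is,}\qquad \Phi U=d^{-1}\sum_jA_jUA_j .$$

Let $\Omega$ be the orthogonal projection onto multiples of $I$. The *drift gap* $g=g(\varepsilon)$ is the largest $g\le1$ for which some $Z\succeq0$ satisfies

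$$\Phi-g\Omega\preceq Z\otimes I+I\otimes Z,\qquad 2\,\overline{\rm tr}\,Z\le t-g+\varepsilon. \tag{2}$$

This is a semidefinite program. Since $\mathcal E\ge0$, the pair $g=\varepsilon$, $Z=\Delta/(2d)$ is feasible.

**Theorem 4.1** (A small gap exposes a symmetry). *For every filter and every $\varepsilon\in(0,1]$,*

$$\varepsilon/g(\varepsilon)\le128\big(\omega(\varepsilon^{1/4})+\varepsilon^{1/4}\big).$$

**The estimator.** Take $Z$ from (2). Round its eigenvalues up to multiples of $\eta$ and cap them at $5/\eta$. The result $\bar Z$ has spectral projections $Q_1,\dots,Q_J$, with $J\le7\eta^{-2}$. Letting $Q$ range over the $J^2$ projections $Q_a\otimes Q_b$, define the spectral projection

$$\Pi=\mathbf 1\Big\{\sum_QQ(\Phi^2+\Omega)Q>\eta^2/J^2\Big\}. \tag{3}$$

For an operator $F=\sum_{ij}F_{ij}\otimes e_ie_j^\top$, write $F[R]=\sum_{ij}R_{ij}F_{ij}$. Let $\mathcal K$ be the convex set of matrices $R\succeq0$ with

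$${\rm tr}\,R=1,\quad \|\phi(R)\|^2\le t+\varepsilon,\quad \langle\bar Z,R\rangle\le\overline{\rm tr}\,\bar Z+\varepsilon,\quad n\Pi[R]\preceq(1+\varepsilon)I .$$

Let $\hat R$ attain

$$\Lambda=\max_{R\in\mathcal K}\langle\phi(\Sigma),\phi(R)\rangle. \tag{4}$$

This program has polynomial size and does not use $\beta$.

Backgrounds are measured by a seminorm that allows both Frobenius and operator-norm errors:

$$s(C)=\min\big\{\max\big(\varepsilon^{-1/2}\|z_1\|,\ \varepsilon^{-1}\|\phi^*(z_2)\|\big):\ z_1+z_2=\phi(C)\big\}.$$

Here $\phi^*$ is the adjoint. For quiet modes, $s$ vanishes on $\mathcal L$.

**Theorem 4.2** (Certificate). *Under Assumption 2.1, let $\Sigma=C+\beta vv^\top$ with $v\in\mathcal G$, $\beta>0$ and $s(C)\le\beta$. Then*

$$\sin^2\angle\big(\mathrm{top}(\hat R),v\big)\le44\,\varepsilon/g .$$

**Corollary 4.1** (Dichotomy). *For any sequence of drift spaces with $d/\log^2n\to\infty$, the following are equivalent:*

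1. *Stable recovery is possible: $\lim_{u\downarrow0}\limsup_n\mathcal R(u)=0$.*
2. *All approximate symmetries are close to $\pm I$: $\lim_{u\downarrow0}\limsup_n\omega(u)=0$.*
3. *The radius certified by (4) vanishes: $\lim_{\varepsilon\downarrow0}\limsup_n\varepsilon/g(\varepsilon)=0$.*

**When EOF1 suffices.** If $\Delta=dI$, then $\Phi$ is a unital quantum channel. A spectral gap is then the one-sided form of quantum expansion (Hastings, 2007).

**Proposition 4.1** (Filtered EOF1). *Under Assumption 2.1, suppose that $\Delta=dI$ and $\lambda_2(\Phi)\le1-g_0$, with $g_0\in(0,1]$. If $v\in\mathcal G$, $\beta>0$ and $\|\phi^*\phi(C)\|\le\varepsilon\beta$, then*

$$\sin^2\angle\big(\mathrm{top}(\phi^*\phi(\Sigma)),v\big)\le5\varepsilon/g_0 .$$

## 5 DRIFT AUDIT PROCEDURE

We now observe $\Sigma=C_0+\beta vv^\top$ and anomaly-free controls $C_1,\dots,C_m$. We assume only that $C_0,\dots,C_m$ are exchangeable. Fix $\alpha\in(0,1)$.

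**Fixed filter.** Choose the filter independently of these backgrounds and take $m+1\ge1/\alpha$. Let $\tau$ be the $\lceil(1-\alpha)(m+1)\rceil$-th smallest of $s(C_1),\dots,s(C_m)$.

**Learned filter.** Declare any amplitude $\tau>0$ and take $m+1\ge2n^2/\alpha$. Write $\mathring C_i$ for the traceless part of $C_i$. On traceless symmetric matrices, define

$$\Xi=\sum_{i=1}^m\mathring C_i\langle\mathring C_i,\cdot\rangle,\qquad \lambda=\frac{\alpha\varepsilon\tau^2(m+1)}{n^2},\qquad W=(I+\Xi/\lambda)^{-1}.$$

The filter consists of orthonormal eigenmatrices of $W$, each scaled by the square root of its eigenvalue. Set $d=n$.

**Algorithm 1** Drift audit

1. Solve (2). If $g\le44\varepsilon$, return `abstain`.
2. Solve (4). If $\Lambda\le\frac54t\tau$, return `no_residual`.
3. Otherwise return $\mathrm{top}(\hat R)$, with squared-sine radius $44\varepsilon/g$.

**Corollary 5.1** (Guarantees). *Use either filter, under Assumption 2.1. With probability at least $1-\alpha$, statements* (i) *and* (ii) *hold simultaneously for all $v\in\mathcal G$ and $\beta\ge0$.*

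(i) *Any returned radius covers $v$, and no direction is returned if $\beta\le\tau$.*

(ii) *A direction is returned if $g>44\varepsilon$ and $\beta>2\tau$.*

(iii) *For the learned filter, let $\mathcal L\ni I$ be any subspace with $\frac1m\sum_{i\ge1}{\rm dist}_F(C_i,\mathcal L)^2\le\alpha\varepsilon^{5/4}\tau^2$. Let $\omega_{\mathcal L}$ be its profile computed with $d=n$. Then, deterministically,*

$$\varepsilon/g\le128\big(\omega_{\mathcal L}(6\varepsilon^{1/4})+\varepsilon^{1/4}\big).$$

In particular, if $v$ is uniform and independent of the filter, a wrong certificate has probability at most $\alpha+1/n$.

**Finite windows.** Sampling noise of the background is part of each $C_i$. A sample covariance also contains a cross term between anomaly and background, which the controls do not reproduce. Because $s$ is a seminorm, a declared bound on its score can be added to $\tau$ in step 2 and in (i)–(ii).

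## 6 EXAMPLES

**Arbitrary drift of small dimension.** Over an orthonormal basis of all symmetric matrices,

$$\sum_A\|AS-SA\|_F^2=n(n+1)-({\rm tr}\,S)^2-{\rm tr}(S^2)\ge n^2\kappa(S).$$

Each drifting mode contributes at most 4, so $\omega(u)\le2u+4\dim\mathcal L/n^2$. Every drift space of dimension $o(n^2)$ therefore permits stable certification.

**Almost every mode drifts.** Suppose that only the entries on the edges of a $2d$-regular graph are quiet. Then $\Delta=dI$. The operator $\Phi$ acts as the random walk on diagonal matrices and has norm at most $1/(2d)$ on off-diagonal matrices. For an expander, Proposition 4.1 applies with $k=nd$ of order $\varepsilon^{-10}n\log^2n$. For comparison, a direction has $n-1$ degrees of freedom.

**Symmetry without a split.** Suppose that the quiet modes are all traceless symmetric matrices commuting with an orthogonal $S$ such that $S^2=-I$. For $n\ge4$ they have no common proper invariant subspace. Nevertheless $\omega(0)=1$, so checking for splits of the array is not enough.

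## 7 CONCLUSION AND FUTURE WORK

For typical anomalies and $d\gg\log^2n$, approximate symmetry of the quiet modes decides whether a direction can be stably recovered. When recovery is possible, it is efficient, and exchangeable controls supply coverage.

The results are high-dimensional. The constants are not optimised, give nothing for three-component records, and have not been tested on data. Recovery is approximate, and our bound on the efficient radius is weaker than the minimax bound. Natural next steps are higher-rank anomalies, exact recovery, and a converse for backgrounds independent of the anomaly.

## A DETAILED PROOFS

**Proof map.** Lemma A.1 bounds a matrix-valued Gaussian quadratic form. Lemma A.2 uses it to reduce any filter to a space of matrices whose dimension is a small fraction of $n$, in the spirit of weak regularity (Frieze & Kannan, 1999). Theorems 3.1 and 4.2 rest on this reduction. Theorem 4.1 is a separate rounding argument.

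Constants in $O(\cdot)$ are absolute. We choose $c$ so that each final error $O(\eta)$ is at most $\varepsilon$. We then choose $K$ so that $n\ge d\ge K'\eta^{-10}\log^2n$, with $K'$ large.

We call a property *typical* if it fails on a set of directions of measure $O(n^{-2})$. The set $\mathcal G$ is the intersection of the boundedly many typical properties used in A.3 and A.6.

### A.1 SHARED LEMMAS

Let $F=\sum_{ij}F_{ij}\otimes e_ie_j^\top$ be symmetric, so $F_{ij}^\top=F_{ji}$. Its partial traces are ${\rm tr}_2F=F[I]$ and $({\rm tr}_1F)_{ij}={\rm tr}\,F_{ij}$. Both preserve the semidefinite order. Its partial transpose is $F^\Gamma=\sum_{ij}F_{ji}\otimes e_ie_j^\top$. Put

$$\sigma(F)^2=\max\big(\|{\rm tr}_1F^2\|,\|{\rm tr}_2F^2\|\big).$$

We have ${\rm tr}_2F^2=\sum_{ij}F_{ij}F_{ij}^\top$ and $({\rm tr}_1F^2)_{ii'}=\sum_j\langle F_{ij},F_{i'j}\rangle$. Thus $\sigma(F)$ is the larger operator norm of two $n\times n^3$ rearrangements of $F$. It is a norm, and $\sigma(F^\Gamma)=\sigma(F)$.

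If $F=\sum_aU_a\langle U_a,\cdot\rangle\succeq0$, then

$$|\langle X,F^\Gamma X\rangle|=\Big|\sum_a{\rm tr}\big((X^\top U_a)^2\big)\Big|\le\sum_a\|X^\top U_a\|_F^2 .$$

Since ${\rm tr}_2F=\sum_aU_aU_a^\top$, this gives

$$\|F^\Gamma\|\le\|{\rm tr}_2F\|\qquad(F\succeq0). \tag{5}$$

The following facts come directly from Definition 2.1.

- We have $\Phi^\Gamma=\Phi$, $\Phi[I]=0$ and $\frac n2\Phi[R]=\phi^*\phi(R)$.
- Cauchy–Schwarz gives $\|\Phi\|\le1$.
- Both partial traces of $\Phi^2$ equal $d^{-2}\sum_j\|A_j\|_F^2A_j^2\preceq I/d$.
- Both partial traces of $\Omega$ equal $I/n$, and $n\Omega[R]=R$.

**Lemma A.1** (Quadratic chaos). *For symmetric $F$, $x\sim N(0,I_n)$ and every integer $p\ge1$,*

$$\mathbb E\,{\rm tr}\big(F[xx^\top-I]^{2p}\big)\le n\big(\|F+F^\Gamma\|+8p\,\sigma(F)\big)^{2p}.$$

Bounds by such rearrangements go back to Buchholz (1999) in the free case; see Bandeira et al. (2023; 2025) for Gaussian matrices. We need leading constant one and give a direct proof.

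*Proof.* Put $G=F+F^\Gamma$ and $\sigma=\sigma(G)\le2\sigma(F)$. In the Fock representation of Gaussian $L^2$ (Janson, 1997), multiplication by $x_i$ is $a_i+a_i^*$. Hence $X=F[xx^\top-I]$ acts as

$$X=\sum_{ij}G_{ij}\otimes\big(\tfrac12a_i^*a_j^*+a_i^*a_j+\tfrac12a_ia_j\big).$$

From degree $q-2$ to degree $q$, the operator $\sum G_{ij}\otimes a_i^*a_j^*$ is $\sqrt{q(q-1)}$ times the map $\xi\mapsto\sum G_{ij}\xi\otimes e_i\otimes e_j$, followed by symmetrisation. Its norm is at most $q\sigma$. The annihilation term is its adjoint.

In degree $q$, the middle term is the restriction to symmetric tensors of $\sum_{r=1}^qG^{(r)}$. Here $G^{(r)}$ applies $G$ to the matrix factor and the $r$-th tensor factor. For three-index tensors $\xi,\zeta$,

$$\langle\xi,G^{(1)}G^{(2)}\zeta\rangle=\sum_{a,b,c,i,l}\Big(\sum_k\xi_{aik}(G_{kl})_{bc}\Big)\Big(\sum_j(G_{ij})_{ab}\,\zeta_{cjl}\Big).$$

By the formula for ${\rm tr}_1G^2$, the two bracketed arrays have Euclidean norms at most $\sigma\|\xi\|$ and $\sigma\|\zeta\|$. Thus $\|G^{(r)}G^{(r')}\|\le\sigma^2$ for $r\ne r'$. The Cotlar–Stein lemma for self-adjoint operators gives

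$$\Big\|\sum_rG^{(r)}\Big\|\le\max_r\sum_{r'}\|G^{(r)}G^{(r')}\|^{1/2}\le\|G\|+q\sigma .$$

The compression of $X$ to degrees at most $2p$ therefore has norm at most $\|G\|+4p\sigma$. Finally, $\mathbb E\,{\rm tr}X^{2p}=\sum_a\|X^p(e_a\otimes1)\|^2$ involves only those degrees. □

**Lemma A.2** (Reduction). *Let $Q_1,\dots,Q_J$ be orthogonal projections summing to $I$, with $J\le7\eta^{-2}$. Define $\Pi$ by (3), and put*

$$\mu=\frac{2J^2}{\eta^2d}\le\frac{98\,\eta^4}{K'\log^2n}.$$

*Then $\Pi$ commutes with every $Q_a\otimes Q_b$ and with $U\mapsto U^\top$. It has rank at most $\mu n$, and $\|\Phi(1-\Pi)\|,\|\Omega(1-\Pi)\|\le\eta$. For typical $v$, and for every $H=\Phi-g\Omega$ with $g\in[0,1]$,*

$$n\Pi[vv^\top]\preceq(1+O(\eta))I, \tag{6}$$

$$\big\|\phi^*(\phi_v)-g\,vv^\top-n(\Pi H\Pi)[vv^\top]\big\|=O(\eta). \tag{7}$$

*Proof.* Put $N=\Phi^2+\Omega$. The operator $\sum_QQNQ$ commutes with each $Q$ and with transposition, so $\Pi$ does too. On each block, $\|N^{1/2}Q(1-\Pi)\|\le\eta/J$. There are $J^2$ orthogonal blocks, so $\|N^{1/2}(1-\Pi)\|\le\eta$.

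Next, $\Pi\preceq J^2\eta^{-2}\sum_QQNQ$, and

$${\rm tr}_2\sum_QQNQ=\sum_aQ_a({\rm tr}_2N)Q_a\preceq2I/d .$$

The same holds for ${\rm tr}_1$. Both partial traces of $\Pi$ are therefore at most $\mu I$, which also bounds its rank.

Take $p=\lceil4\eta^{-1}\log n\rceil$, so that $p\sqrt\mu=O(\eta)$. Suppose that $\sigma(F)=O(\sqrt\mu)$ and $\|F[I]\|=O(\mu)$. By Lemma A.1 and Markov's inequality,

$$\|F[xx^\top]\|\le(1+\eta)\|F+F^\Gamma\|+O(\eta),$$

except with probability $n(1+\eta)^{-2p}\le n^{-3}$.

First take $F=\Pi$. By (5), $\|F+F^\Gamma\|\le1+\mu$.

Next take $F=\frac12\Phi-g\Omega-M$, where $M=\Pi H\Pi$ and $g\in\{0,1\}$. The positive and negative parts of $M$ are at most $2\Pi$, and $M^2\preceq4\Pi$. So $F$ meets the two hypotheses, and (5) gives $\|M^\Gamma\|\le4\mu$. Therefore

$$\|F+F^\Gamma\|=\|(H-M)-g\Omega^\Gamma-M^\Gamma\|\le4\eta+1/n+4\mu=O(\eta).$$

Put $v=x/\|x\|$. Since $|\|x\|^2/n-1|\le\eta/2$ except with probability $n^{-3}$, we obtain (6), and (7) for $g\in\{0,1\}$. The matrix in (7) is affine in $g$, which covers the remaining values. □

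### A.2 SYMMETRIES CREATE AMBIGUITY (PROP. 3.1)

*Proof.* Let $B_j$ be either $A_j$ or $A_j-S^\top A_jS$. In both cases the $B_j$ are traceless, $\sum B_j^2\preceq4dI$, and their Gram matrix has norm at most 4. The Wick expansion of $f(x)=\sum_j(x^\top B_jx)^2$ gives

$$\mathbb Ef=2\sum_j\|B_j\|_F^2,\qquad {\rm Var}\,f\le32\Big\|\sum_jB_j^2\Big\|_F^2+24\sum_{j,l}\langle B_j,B_l\rangle^2=O(nd^2).$$

For Gaussian polynomials of degree four, hypercontractivity bounds the $L^8$ norm by a constant times the $L^2$ norm (Janson, 1997). Hence

$$\Pr\{|f-\mathbb Ef|>\eta nd\}=O\big((n\eta^2)^{-4}\big)=O(n^{-2}).$$

After normalising $x$, typical $v$ satisfy

$$\|\phi_v\|^2=t+O(\eta) \tag{8}$$

and $\frac12\|\phi_v-\phi_{Sv}\|^2=\mathcal E(S)+O(\eta)$.

Lévy's concentration inequality gives, for every fixed matrix $B$ and an absolute $c'>0$,

$$\Pr\{|v^\top Bv-\overline{\rm tr}B|>\eta\}\le2\exp(-c'n\eta^2/\|B\|^2). \tag{9}$$

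Taking $B=S$ proves the second half of (1). □

### A.3 EVERY AMBIGUITY IS A SYMMETRY (THM. 3.1)

*Proof.* Apply Lemma A.2 with $J=1$, and let $\mathcal V$ be the range of $\Pi$. It is closed under transposition. Write $\langle X,Y\rangle_2=\overline{\rm tr}(X^\top Y)$, with norm $\|\cdot\|_2$, and put $|X|=(X^\top X)^{1/2}$.

**Step 1: a uniform bound.** We claim that typical $v$ satisfy

$$v^\top|X|v\le\overline{\rm tr}|X|+O(\eta)\|X\|_2\qquad\text{for all }X\in\mathcal V. \tag{10}$$

Take $\|X\|_2=1$. For every unit vector $y$, (6) gives

$$y^\top Xv=\langle X,\Pi(yv^\top)\rangle\le\big(n\,y^\top\Pi[vv^\top]y\big)^{1/2}\le2 .$$

Thus $\|Xv\|\le2$. Put $B_X=\min(|X|,1/\eta)$. Since $|X|\preceq B_X+\eta X^\top X$, it suffices to control $v^\top B_Xv$.

A 1-Lipschitz function acts as a Frobenius contraction on symmetric matrices. Applying this to the symmetric dilation of $X$ shows that $X\mapsto B_X$ is $\sqrt2$-Lipschitz in Frobenius norm. The set $\{X\in\mathcal V:\|X\|_2=1\}$ has a Frobenius $\eta$-net of size at most $(3\sqrt n/\eta)^{\mu n}\le n^{\mu n}$.

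At each net point, (9) has failure probability at most $2e^{-c'n\eta^4}$. For large $K'$ we have $\mu\log n\le c'\eta^4/2$. A union bound proves (10).

**Step 2: a contraction.** Let $v$ and $w$ both satisfy (6)–(8) and (10). Put $U=n\Pi(wv^\top)$. For $X\in\mathcal V$, the singular value decomposition and Cauchy–Schwarz give

$$\langle X,U\rangle_2=w^\top Xv\le\big(w^\top|X^\top|w\big)^{1/2}\big(v^\top|X|v\big)^{1/2}\le\overline{\rm tr}|X|+O(\eta)\|X\|_2 .$$

On $\mathcal V$, the function $\overline{\rm tr}|X|$ is the support function of the compact convex set $\{\Pi Y:\|Y\|\le1\}$. By separation, some contraction $Y$ satisfies $\|U-\Pi Y\|_2=O(\eta)$.

**Step 3: an orthogonal matrix.** Take a full singular value decomposition $Y=\sum_a\nu_ay_az_a^\top$. Replace each $\nu_a\in[0,1]$ by an independent sign with mean $\nu_a$. The result $S$ is orthogonal, and

$$\mathbb E\|\Pi(S-Y)\|_2^2\le\frac1n\sum_a\|\Pi(y_az_a^\top)\|_F^2\le\frac{{\rm rank}\,\Pi}n\le\mu .$$

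So some orthogonal $S$ satisfies $\|U-\Pi S\|_2=O(\eta)$.

**Step 4: comparison.** For $g\in\{0,1\}$ and $H=\Phi-g\Omega$, use (7) and then $\|H(1-\Pi)\|\le2\eta$:

$$\langle\phi_v,\phi_w\rangle-g\langle v,w\rangle^2=\langle U,HU\rangle_2+O(\eta)=\langle S,HS\rangle_2+O(\eta).$$

By Definition 2.2, $\langle S,HS\rangle_2=t-\mathcal E(S)-g(\overline{\rm tr}\,S)^2$. The case $g=0$, with (8), gives the first half of (1). Subtracting the two cases gives the second half. □

### A.4 MINIMAX ANGLE (COR. 3.1)

*Proof.* The constraint on the background is $\|\phi(C)\|^2\le u\beta^2/2$.

For the upper bound, return any $w\in\mathcal G$ with $\|\phi(\Sigma)-\beta\phi_w\|^2\le u\beta^2/2$. The true direction is one such vector. The triangle inequality gives $\frac12\|\phi_v-\phi_w\|^2\le u$. Theorem 3.1 then gives $\sin^2\angle(v,w)\le\omega(u+\varepsilon)+\varepsilon$.

For the lower bound, let $S$ attain $\omega(u-\varepsilon)$. Both $v$ and $w=Sv$ lie in $\mathcal G_0$ with probability at least $1/2$. By Proposition 3.1, some such pair satisfies

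$$\tfrac12\|\phi_v-\phi_w\|^2\le u,\qquad \sin^2\angle(v,w)\ge\omega(u-\varepsilon)-\varepsilon .$$

The backgrounds $C_\pm=\beta I\pm\frac\beta2(ww^\top-vv^\top)$ are positive definite and satisfy the constraint. They give the same observation:

$$C_++\beta vv^\top=C_-+\beta ww^\top .$$

The sine of the angle is a metric on lines. Every estimator therefore errs by at least $\frac12\sin\angle(v,w)$ in one of the two cases. □

### A.5 A SMALL GAP EXPOSES A SYMMETRY (THM. 4.1)

The dual of (2) resembles the relaxation of Naor et al. (2014). The sign rounding below is that of Goemans & Williamson (1995).

*Proof.* **Step 1: duality.** For fixed $g$, minimise $2\,\overline{\rm tr}\,Z$ over $Z\succeq0$ subject to the first constraint in (2). The dual maximises $\langle\Phi-g\Omega,\rho\rangle$ over

$$\rho=\frac1n\sum_aU_a\langle U_a,\cdot\rangle,\qquad V:=\frac12\sum_a(U_aU_a^\top+U_a^\top U_a)\preceq I .$$

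Both programs are strictly feasible, so their values agree and are attained. Put

$$\mathcal E_\rho=t-\langle\Phi,\rho\rangle=\sum_a\mathcal E(U_a)+\frac{\overline{\rm tr}(\Delta(I-V))}d\in[0,2],$$

$$\kappa_\rho=1-\langle\Omega,\rho\rangle=\sum_a\|\mathring U_a\|_2^2+\overline{\rm tr}(I-V).$$

Then $g$ is feasible exactly when $g\kappa_\rho\le\mathcal E_\rho+\varepsilon$ for all such $\rho$.

**Step 2: normalisation.** Fix $\rho$. For each pair $(\nu,y)$ in an orthonormal eigendecomposition of $I-V$, append $\sqrt\nu\,yy^\top$ to the family. This makes $V=I$. It does not increase $\mathcal E_\rho$, because $\langle yy^\top,\Phi\,yy^\top\rangle\ge0$. It lowers $\kappa_\rho$ by at most $\kappa_\rho/n$.

Split each $U_a$ into symmetric and antisymmetric parts. This preserves $V$, $\sum\mathcal E(U_a)$ and $\sum\|\mathring U_a\|_2^2$. Keep the parity with the larger last sum, and remove traces. In terms of the original $\rho$, we obtain traceless matrices $X_a$ of a single parity with

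$$\kappa':=\sum_a\|X_a\|_2^2\ge\kappa_\rho/4,\qquad \sum_aX_a^\top X_a\preceq4I,\qquad \sum_a\mathcal E(X_a)\le\mathcal E_\rho .$$

**Step 3: rounding.** Let $X=8^{-1/2}\sum_a\gamma_aX_a$, with independent standard Gaussians $\gamma_a$. Let $h_1,\dots,h_n$ be the eigenvalues of whichever of $X$ and $iX$ is Hermitian. They sum to zero.

Hermitian matrices satisfy $|{\rm tr}(ABAB)|\le{\rm tr}(A^2B^2)$. Wick's formula therefore gives

$$\mathbb E\,{\rm avg}_a\,h_a^2=\kappa'/8,\qquad \mathbb E\,{\rm avg}_a\,h_a^4\le12\kappa'/64 .$$

We also have ${\rm avg}_{a,b}(h_a-h_b)^4\le8\,{\rm avg}_a\,h_a^4$. Using $1-\cos y\ge y^2/2-y^4/24$, we get

$$\mathbb E\,{\rm avg}_{a,b}\big(1-\cos(h_a-h_b)\big)\ge\kappa'/16. \tag{11}$$

If $X$ is antisymmetric, take $S=e^X$. Then $\kappa(S)$ is the average in (11). Duhamel's formula gives $\mathcal E(S)\le\mathcal E(X)$.

If $X$ is symmetric, take $S={\rm sgn}\cos(X+\vartheta I)$, with $\vartheta$ uniform on $[0,2\pi]$. Let $\delta_{ab}\in[0,\pi]$ be the distance between $h_a$ and $h_b$ modulo $2\pi$. The corresponding signs differ with probability $\delta_{ab}/\pi$, and

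$$1-\cos(h_a-h_b)\le\delta_{ab}\le|h_a-h_b| .$$

Hence $\mathbb E\kappa(S)\ge\kappa'/32$. In the eigenbasis of $X$,

$$\mathcal E(f(X))=\sum_{a,b}w_{ab}\big(f(h_a)-f(h_b)\big)^2,\qquad w_{ab}=\frac1{2nd}\sum_j(A_j)_{ab}^2 .$$

The weights sum to $t/2\le1/2$. Cauchy–Schwarz gives $\mathbb E_\vartheta\mathcal E(S)\le\frac4\pi\sqrt{\mathcal E(X)/2}$.

Since $\mathbb E\,\mathcal E(X)\le\mathcal E_\rho/8$, both cases yield a random orthogonal $S$ with

$$\mathbb E\kappa(S)\ge\kappa_\rho/128,\qquad \mathbb E\,\mathcal E(S)\le\sqrt{\mathcal E_\rho}.$$

**Step 4: conclusion.** Put $\Theta=128(\omega(\varepsilon^{1/4})+\varepsilon^{1/4})$. Markov's inequality gives

$$\kappa_\rho\le128\big(\omega(\varepsilon^{1/4})+\varepsilon^{-1/4}\sqrt{\mathcal E_\rho}\big)\le\Theta\,(1+\mathcal E_\rho/\varepsilon).$$

By Step 1, $g=\varepsilon/\Theta\le1$ is feasible. □

### A.6 CERTIFICATION (THM. 4.2, COR. 4.1, PROP. 4.1)

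*Proof of Theorem 4.2.* Put $H=\Phi-g\Omega$, so that $H\preceq1$ and $\|H\|\le2$.

We first check that rounding $Z$ is harmless. Let $P$ be the tensor square of the projection $\mathbf 1\{Z\le5/\eta\}$. Bounding the cross terms gives

$$H\preceq PHP+\eta P+(4/\eta+1)(1-P).$$

On the range of $1-P$, the operator $\bar Z\otimes I+I\otimes\bar Z$ is at least $5/\eta$. Combining this with (2),

$$H\preceq\bar Z\otimes I+I\otimes\bar Z+\eta. \tag{12}$$

Apply Lemma A.2 to the spectral projections of $\bar Z$, and apply (9) to $\bar Z$. Together with (8), these show that typical $v$ satisfy $vv^\top\in\mathcal K$, $\|\phi_v\|^2\ge t-\varepsilon$, and (7) with error at most $\varepsilon$.

Let $R\in\mathcal K$. The projection $\Pi$ commutes with $\bar Z\otimes I$, with $I\otimes\bar Z$, and with the exchange of tensor factors. Therefore

$$n\big\langle\Pi(\bar Z\otimes I),R\otimes vv^\top\big\rangle=\big\langle\bar Z^{1/2}R\bar Z^{1/2},\,n\Pi[vv^\top]\big\rangle\le(1+\varepsilon)\langle\bar Z,R\rangle,$$

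$$n\big\langle\Pi(I\otimes\bar Z),R\otimes vv^\top\big\rangle=\big\langle\bar Z^{1/2}vv^\top\bar Z^{1/2},\,n\Pi[R]\big\rangle\le(1+\varepsilon)\,v^\top\bar Zv .$$

By (2) and $\bar Z\preceq Z+\eta I$, we have $\langle\bar Z,R\rangle+v^\top\bar Zv+\eta\le t-g+6\varepsilon$. So (7) and (12) give

$$\langle\phi_v,\phi(R)\rangle-g\,v^\top Rv\le(1+\varepsilon)(t-g+6\varepsilon)+\varepsilon\le t-g+14\varepsilon .$$

Take $R=\hat R$ and put $D=\langle\phi_v,\phi_v-\phi(\hat R)\rangle$. Then

$$g\,(1-v^\top\hat Rv)\le D+15\varepsilon. \tag{13}$$

It remains to bound $D$. Let $y=\|\phi(\hat R)-\phi_v\|$. The norm constraint in $\mathcal K$ gives $y^2\le2\varepsilon+2D$. Optimality of $\hat R$ and $s(C)\le\beta$ give

$$D\le\beta^{-1}\langle\phi(C),\phi(\hat R)-\phi_v\rangle\le\sqrt\varepsilon\,y+2\varepsilon\le3\varepsilon+y^2/4 .$$

Thus $D\le7\varepsilon$, and (13) yields $1-v^\top\hat Rv\le22\varepsilon/g$.

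Let $\theta=\angle(\mathrm{top}(\hat R),v)$. Since $\lambda_1(\hat R)\le1$ and $\lambda_2(\hat R)\le1/2$, we have $v^\top\hat Rv\le1-\frac12\sin^2\theta$. This proves the bound. □

*Proof of Corollary 4.1.* For each fixed $\varepsilon$, Assumption 2.1 holds eventually. Corollary 3.1 shows that statements 1 and 2 are equivalent. Theorem 4.1 shows that 2 implies 3. Theorem 4.2 gives $\mathcal R(2\varepsilon)\le44\varepsilon/g(\varepsilon)$, so 3 implies 1. □

*Proof of Proposition 4.1.* Here $t=1$, and $I$ is a top eigenvector of $\Phi$ with eigenvalue 1. Hence $\Phi-g_0\Omega\preceq1-g_0$. Equations (6) and (7) with $J=1$ give

$$\phi^*(\phi_v)\preceq g_0vv^\top+(1-g_0+2\varepsilon)I .$$

By (8), $v^\top\phi^*(\phi_v)v\ge1-\varepsilon$. The leading eigenvector $\hat v$ of $\phi^*\phi(\Sigma)$ therefore satisfies $\hat v^\top\phi^*(\phi_v)\hat v\ge1-3\varepsilon$. Comparing the two bounds gives $g_0\sin^2\angle(\hat v,v)\le5\varepsilon$. □

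### A.7 AUDIT GUARANTEES (COR. 5.1)

*Proof.* **Calibration.** We show that $\Pr\{s(C_0)\le\tau\}\ge1-\alpha$. For a fixed filter, this is the usual rank bound for exchangeable scores (Vovk et al., 2005).

For the learned filter we use exchangeable leverages, as in Mourtada & Rosasco (2022). For $0\le i\le m$, put

$$\ell_i=\big\langle\mathring C_i,\ (\lambda I+\Xi+\mathring C_0\langle\mathring C_0,\cdot\rangle)^{-1}\mathring C_i\big\rangle .$$

These are exchangeable and nonnegative, and their sum is at most $n^2$. By Markov's inequality, $\ell_0\le n^2/(\alpha(m+1))\le1/2$ with probability at least $1-\alpha$. On this event, Sherman–Morrison gives

$$\|\phi(C_0)\|^2=\tfrac12\langle\mathring C_0,W\mathring C_0\rangle=\frac{\lambda\ell_0}{2(1-\ell_0)}\le\varepsilon\tau^2 .$$

Hence $s(C_0)\le\tau$.

**Statements (i) and (ii).** Suppose that $s(C_0)\le\tau$ and $g>44\varepsilon$. By (2), $t\ge g-\varepsilon>43\varepsilon$. For every $R\in\mathcal K$,

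$$|\langle\phi(C_0),\phi(R)\rangle|\le\tau\big(\sqrt{\varepsilon(t+\varepsilon)}+\varepsilon\big)\le t\tau/5 .$$

For $v\in\mathcal G$ it follows that

$$\tfrac{42}{43}\beta-\tfrac15\tau\le\Lambda/t\le\tfrac{44}{43}\beta+\tfrac15\tau .$$

So step 2 stops when $\beta\le\tau$ and passes when $\beta>2\tau$. Any return has $\beta>\tau\ge s(C_0)$, and Theorem 4.2 applies.

**Statement (iii).** Let $P$ be the projection onto $\mathcal L^\perp$. For orthogonal $S$, let $L(A)=A-S^\top AS$, so that $\|L\|\le2$. With $d=n$, the defects of the quiet modes and of the learned filter are

$$\mathcal E_{\mathcal L}(S)=\frac{\|LP\|_F^2}{2n^2},\qquad \mathcal E(S)=\frac{\|LW^{1/2}\|_F^2}{2n^2}.$$

Write $P=W^{1/2}P+(I-W^{1/2})P$, and use $(I-W^{1/2})^2\preceq I-W\preceq\Xi/\lambda$. Then

$$\mathcal E_{\mathcal L}(S)\le2\mathcal E(S)+\frac{4\,{\rm tr}(P\Xi)}{\lambda n^2}\le2\mathcal E(S)+4\varepsilon^{1/4}.$$

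The learned filter therefore has $\omega(\varepsilon^{1/4})\le\omega_{\mathcal L}(6\varepsilon^{1/4})$. Theorem 4.1 completes the proof. □
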